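# METRIC REGULARITY FROM FRÉCHET CODERIVATIVES AT EXACT NEAREST POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Durea's criterion for the metric regularity of a closed-graph multifunction $F:X\rightrightarrows Y$ tests the Fréchet coderivative at approximate projections onto the graph. We prove that exact projections suffice when $X$ is Asplund and $Y$ is reflexive and satisfies a condition weaker than the Kadec–Klee property. The condition holds, for instance, if the unit functionals at which that property fails form a set of finite Hausdorff dimension. The resulting local criterion is necessary and sufficient, with the exact constant and explicit neighborhoods. For finite-dimensional $X$ we characterize the Banach spaces $Y$ for which this criterion is valid. For arbitrary Asplund spaces $X$ and $Y$, approximate projections are needed only for multipliers close to the exceptional functionals.

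*2020 Mathematics Subject Classification:* 49J53, 49J52, 41A65, 46B20.
*Key words:* Fréchet coderivative, metric regularity, nearest points, Kadec–Klee property.

**1. Preliminaries.** Throughout, $X$ and $Y\neq\{0\}$ are real Banach spaces. The product $Z=X\times Y$ carries the sum norm, and $Y$ is identified with $\{0\}\times Y$. We write $U_Y$, $S_Y$ for the closed unit ball and the unit sphere, and $B(z,r)$, $D(z,r)$ for open and closed balls. The distance from $z$ to a set $G$ is $d_G(z)=d(z,G)$, with $d(z,\emptyset)=\infty$. For $\theta>0$ put
$$\operatorname{pr}(z,G)=\{g\in G:\|z-g\|=d_G(z)\},\qquad \operatorname{pr}_\theta(z,G)=\{g\in G:\|z-g\|<d_G(z)+\theta\}.$$

The symbol $\partial$ denotes the Fréchet subdifferential. Call $\omega:[0,\infty)\to[0,\infty)$ a *remainder* if it is nondecreasing and $\omega(t)=o(t)$ as $t\to0$. For a Lipschitz function $f$, the relation $p\in\partial f(z)$ means that, for some remainder $\omega$,
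$$f(z+h)\ge f(z)+\langle p,h\rangle-\omega(\|h\|)\quad\text{for all }h.$$
The Fréchet normal cone $N(G,g)$ is the subdifferential at $g$ of the indicator function of $G$. The coderivative of $F:X\rightrightarrows Y$ is
$$D^*F(x,y)(y^*)=\{x^*:(x^*,-y^*)\in N(\operatorname{Gr}F,(x,y))\}.$$

A space has the *Kadec–Klee property* if weakly convergent sequences on its unit sphere, with limit on the sphere, converge in norm. We use the following known facts.

(P1) (Ekeland; see [13].) Let $f$ be lower semicontinuous (lsc) and bounded below on a closed subset of a Banach space, let $f(z_0)<\infty$ and $\delta>0$. There is $z_1$ which minimizes $f+\delta\|\cdot-z_1\|$ on this set and satisfies $f(z_1)+\delta\|z_1-z_0\|\le f(z_0)$.

(P2) (Fabian [8].) On an Asplund space, let $f$ be lsc, let $\varphi$ be convex and Lipschitz, and let $f+\varphi$ have a finite local minimum at $z$. For every $\varepsilon>0$ there are $z_1,z_2\in B(z,\varepsilon)$, $p\in\partial f(z_1)$ and $q\in\partial\varphi(z_2)$ with $\|p+q\|<\varepsilon$. Moreover, Lipschitz functions on such a space are subdifferentiable on a dense set.

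(P3) (Konyagin [10]; see [2].) If $Y$ is not both reflexive and Kadec–Klee, there are a nonempty closed set $C\subset Y$ and a nonempty open set $V\subset Y\setminus C$ no point of which has a nearest point in $C$.

(P4) (Troyanski; see [6].) A reflexive space has an equivalent locally uniformly rotund norm $|\cdot|$. This means that $2|a|^2+2|a_m|^2-|a+a_m|^2\to0$ implies $a_m\to a$.

**Definition 1.1.** *A sequence $(b_m)\subset U_Y$ is norming for $y^*\in S_{Y^*}$ if $\langle y^*,b_m\rangle\to1$. We denote by $\Sigma(Y)$ the set of all $y^*\in S_{Y^*}$ that have a norming sequence without a norm convergent subsequence.*

The set $\Sigma(Y)$ is symmetric. By James' theorem, it is empty exactly when $Y$ is reflexive and Kadec–Klee.

**Definition 1.2.** *The space $Y$ is admissible if it is reflexive and, for every nonempty $Q\subset S_{Y^*}$, there are $y^*\in Q$ and $\delta>0$ such that $Q_\delta:=Q\cap B(y^*,\delta)$ has at least one of the following properties:*

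*(A1) $Q_\delta$ has finite Hausdorff dimension;*

*(A2) every weakly convergent norming sequence for $y^*$ converges uniformly on $Q_\delta$.*

**Proposition 1.1.** *A reflexive space $Y$ is admissible in each of the following cases: (i) $\Sigma(Y)$ has finite Hausdorff dimension; (ii) $\Sigma(Y)$ is relatively norm compact; (iii) $Y$ is a finite product of Kadec–Klee spaces with the maximum norm.*

P r o o f. If $Q$ contains some $y^*\notin\Sigma(Y)$, the weakly convergent norming sequences for $y^*$ converge in norm, so (A2) holds. If $Q\subset\Sigma(Y)$, then (i) gives (A1) and (ii) gives (A2).

In case (iii), choose $y^*=(y_i^*)\in Q$ with as many nonzero components as possible. Take $\delta$ smaller than the norms of these components. All elements of $Q_\delta$ then have the same set $I$ of nonzero components. If $(b_m)$ is weakly convergent and norming for $y^*$, then for $i\in I$ its $i$-th component is norming for $y_i^*/\|y_i^*\|$, and hence converges in norm. This gives (A2). $\square$

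**Remark 1.1.** In case (i), $\Sigma(Y)$ may be dense in $S_{Y^*}$. Let $L_j\subset\ell_2$ be subspaces of dimension at most $n$ with dense union. Renorm $\ell_2$ so that the dual norm is $\|q\|_2+\sum_j2^{-j}d(q,L_j)$. This norm is Fréchet differentiable outside $\bigcup_jL_j$, and its subdifferential is noncompact at each point of that union. By Šmulyan's test, $\Sigma(Y)=S_{Y^*}\cap\bigcup_jL_j$.

**2. Application to a nearest point problem.** In this section $G\subset Z$ is nonempty and closed, and $f:=d_G$. Our aim is to replace a subgradient of $f$ by a nearby one at a point which has a nearest point in $G$. The first lemma is essentially known (see [1], [13]).

**Lemma 2.1.** *Let $z=(u,v)\notin G$ and $p=(x^*,y^*)\in\partial f(z)$.*

*(a) We have $p\in N(G,g)$ for every $g\in\operatorname{pr}(z,G)$. If $Z$ is Asplund, then for every $\theta>0$ there are $g\in\operatorname{pr}_\theta(z,G)$ and $p'\in N(G,g)$ with $\|p'-p\|<\theta$.*

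*(b) Suppose that $\|x^*\|<1$, and let $g_m=(x_m,y_m)\in G$ satisfy $\|z-g_m\|\to f(z)$. Then $\|y^*\|=1$, $x_m\to u$ and $\langle y^*,v-y_m\rangle\to f(z)$. In particular, $y^*\in\Sigma(Y)$ if $\operatorname{pr}(z,G)=\emptyset$.*

P r o o f. Let $\omega$ be a remainder associated with $p$.

(a) For $g,g'\in G$ we have $f(z+g'-g)\le\|z-g\|$. Hence
$$\langle p,g'-g\rangle\le\omega(\|g'-g\|)+\|z-g\|-f(z),$$
which proves the first claim.

Given $\varepsilon\in(0,1)$, take $\rho\in(0,\varepsilon)$ with $\omega(t)\le\varepsilon t$ on $[0,\rho]$, and take $g\in\operatorname{pr}_{\varepsilon\rho}(z,G)$. On $G\cap D(g,\rho)$ the function $\varepsilon\|\cdot-g\|-\langle p,\cdot-g\rangle$ exceeds $-\varepsilon\rho$, and it vanishes at $g$. Applying (P1) with $\delta=\varepsilon$ and then (P2), we get $g'\in G\cap B(g,\rho)$ and $p'\in N(G,g')$ with $\|p'-p\|<3\varepsilon$. Take $3\varepsilon<\theta$.

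(b) For $0<t<1$ we have $f(z+t(g_m-z))\le(1-t)\|z-g_m\|$. Therefore
$$t\langle p,z-g_m\rangle\ge f(z)-(1-t)\|z-g_m\|-\omega(t\|z-g_m\|).$$
Letting $m\to\infty$ and then $t\to0$ gives $\liminf\langle p,z-g_m\rangle\ge f(z)$. Since $\|p\|\le1$, we also have
$$\langle p,z-g_m\rangle\le\|z-g_m\|-(1-\|x^*\|)\|u-x_m\|.$$
The three assertions follow. The vectors $(v-y_m)/\|v-y_m\|$ are norming for $y^*$, and a convergent subsequence of them yields a nearest point. $\square$

By a *pair* we mean $(z,p)$ with $z\notin G$ and $p\in\partial f(z)$.

**Definition 2.1.** *(a) A pair $(z',p')$ is $\varepsilon$-subordinate to a pair $(z,p)$ if*
$$\|p'-p\|<\varepsilon\quad\text{and}\quad\|z'-z\|+f(z')<f(z)+\varepsilon.$$

*(b) Let $E\subset Y$ be a finite-dimensional subspace. A pair $(z,p)$ is $E$-convex if there are $c,\rho>0$ and a remainder $\omega$ such that*
$$f(z+e+h)\ge f(z)+\langle p,e+h\rangle+c\|e\|^2-\omega(\|h\|)\tag{1}$$
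*for all $e\in E$ with $\|e\|\le\rho$ and all $h\in Z$.*

Every pair is $\{0\}$-convex. If $(z',p')$ is $\varepsilon$-subordinate to $(z,p)$, then so is every pair $\varepsilon'$-subordinate to $(z',p')$, provided $\varepsilon'$ is small enough.

The next lemma is the key step. It shows that the absence of a nearest point forces one more direction of convexity.

**Lemma 2.2.** *Let $X$ be Asplund and $Y$ reflexive. Let $(z,p)$ be an $E$-convex pair with $p=(x^*,y^*)$, $\|x^*\|<1$ and $\operatorname{pr}(z,G)=\emptyset$. Then $y^*$ has a norming sequence $(b_m)$, weakly convergent to some $b$, with the following property. For every $\varepsilon>0$ there is $\gamma>0$ such that, for all large $m$, the space $E_m:=E+\mathbb R(b-b_m)$ has dimension $\dim E+1$ and:*

*(a) some pair $\varepsilon$-subordinate to $(z,p)$ is $E_m$-convex;*

*(b) as $(z',p')$ runs over the pairs $\varepsilon$-subordinate to $(z,p)$, the restrictions $(p'-p)|_{E_m}$ cover a neighborhood of a functional $\ell_m\in E_m^*$ with $\ell_m(b-b_m)=-\gamma$.*

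P r o o f. *Step 1: the new direction.* Write $z=(u,v)$ and $d=f(z)$. Take $(x_m,y_m)$ as in Lemma 2.1(b) and put $b_m=(v-y_m)/\|v-y_m\|$. After passing to a subsequence, $(b_m)$ converges weakly to some $b\in U_Y$.

We have $f(z-db_m)\to0$. On the other hand $f(z-db)>0$, because $z$ has no nearest point. So we can fix $t\in(0,d)$ with
$$\eta:=f(z-tb)-(d-t)>0.$$
Put $z_m=z-tb_m$ and $w_m=t(b-b_m)$, so that $z_m-w_m=z-tb$. Then $f(z_m)\to d-t$, whence $\liminf\|w_m\|\ge\eta$. Also $\|w_m\|\le2d$ and $w_m\to0$ weakly. It follows that $w_m\notin E$ for large $m$.

The functions
$$\varphi_m(\zeta)=f(z_m+\zeta)-(d-t)-\langle p,\zeta\rangle,\qquad\zeta\in Z,$$
are $2$-Lipschitz and satisfy $\varphi_m(0)\to0$ and $\varphi_m(-w_m)\to\eta$.

*Step 2: a boundary estimate.* Let $c,\rho,\omega$ be as in (1), and put $\delta=\varepsilon/4$. Decrease $\rho$ so that
$$8\rho\le\min(\eta,\varepsilon),\qquad3\rho<d-t,\qquad\omega(2\tau)\le\delta\tau\ \text{ for }0\le\tau\le\rho.$$
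Choose $\kappa>0$ and then $s\in(0,1)$ such that
$$2\kappa\le\min(c\rho^2,\delta\rho,\rho),\qquad2ds\le\rho,\qquad\omega(4ds)\le\kappa s/4.$$
Define
$$K_m=\{e+\sigma w_m:e\in E,\ \|e\|\le\rho,\ -1\le\sigma\le s\},\qquad\ell_m(e+\sigma w_m)=-\kappa\sigma,$$
and put $\gamma=\kappa/t$.

Let $k=e+\sigma w_m\in K_m$ and $\|h\|\le\rho$. Put $\sigma^+=\max(\sigma,0)$ and $\sigma^-=\min(\sigma,0)$. The point $z_m+\sigma^-w_m$ is a convex combination of $z-tb_m$ and $z-tb$, so it lies in $D(z,t)$. Consequently
$$f(z_m+k+h)\ge f(z+e+\sigma^+w_m+h)-t.$$
We apply (1) to the right-hand side and use $\omega(\|\sigma^+w_m+h\|)\le\omega(4ds)+\omega(2\|h\|)$. This shows that
$$\Phi_m(k,h):=\varphi_m(k+h)-\ell_m(k)+2\delta\|h\|$$
satisfies
$$\Phi_m(k,h)\ge c\|e\|^2+\delta\|h\|+\kappa\sigma-\kappa s/4-|\langle p,w_m\rangle|.$$

If $\|e\|=\rho$, or $\|h\|=\rho$, or $\sigma=s$, the right-hand side is at least $3\kappa s/4-|\langle p,w_m\rangle|$. If $\sigma=-1$, the Lipschitz property gives
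$$\Phi_m(k,h)\ge\varphi_m(-w_m)-4\rho-\kappa,$$
and the right-hand side tends to $\eta-4\rho-\kappa\ge\kappa$. Hence, for all large $m$,
$$\Phi_m\ge\varphi_m(0)+\kappa s/2\quad\text{on the boundary of }K_m\times D(0,\rho)\text{ in }E_m\times Z.\tag{2}$$
Fix such an $m$, also large enough that $\varphi_m(0)+|\langle p,w_m\rangle|\le\rho$.

*Step 3: a marginal function.* Let $\psi:E_m\to\mathbb R$ be smooth, with $\psi(0)=0$ and $|\psi-\ell_m|\le\kappa s/4$ on $K_m$. Put
$$\mu(h)=\min_{k\in K_m}\big[\varphi_m(k+h)-\psi(k)\big],\qquad h\in Z.$$
This function is Lipschitz and $\mu(0)\le\varphi_m(0)$. By (2), every boundary point $(k,h)$ satisfies
$$\varphi_m(k+h)-\psi(k)+2\delta\|h\|\ge\mu(0)+\kappa s/4.\tag{3}$$

Apply (P1), with constant $\delta$ and starting point $0$, to $\mu+2\delta\|\cdot\|$ on $D(0,\rho)$. By (3), the resulting point lies in $B(0,\rho)$. So (P2) provides $h'\in B(0,\rho)$ and $q\in\partial\mu(h')$ with
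$$\|q\|<4\delta=\varepsilon,\qquad\mu(h')+2\delta\|h'\|<\mu(0)+\kappa s/4.$$
Let $k'$ attain the minimum defining $\mu(h')$. By (3), $k'$ is interior to $K_m$. Put $z'=z_m+k'+h'$ and $p'=p+q$.

For small $k\in E_m$ and all $h\in Z$ we have
$$\varphi_m(k'+k+h'+h)-\psi(k'+k)\ge\mu(h'+h).$$
Hence, with a remainder $\omega'$ associated with $q$,
$$f(z'+k+h)-f(z')-\langle p,k+h\rangle\ge\psi(k'+k)-\psi(k')+\langle q,h\rangle-\omega'(\|h\|).\tag{4}$$
Taking $k=0$ gives $p'\in\partial f(z')$. Taking $h=-k$ gives $q|_{E_m}=\psi'(k')$.

Splitting the coefficient of $w_m$ in $k'$ as in Step 2, we get $\|z'-z\|\le t+3\rho<d$. Thus $z'\notin G$. Moreover,
$$\begin{aligned}f(z')&=d-t+\langle p,k'+h'\rangle+\mu(h')+\psi(k')\\&\le d-t+2\rho+|\langle p,w_m\rangle|+\varphi_m(0)+3\kappa/2<d-t+4\rho.\end{aligned}$$
So $\|z'-z\|+f(z')<d+7\rho<d+\varepsilon$, and $(z',p')$ is $\varepsilon$-subordinate to $(z,p)$.

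To obtain (b), let $\psi$ be any linear functional close enough to $\ell_m$. To obtain (a), take $\psi=\ell_m+c'|\cdot|^2$, where $|\cdot|$ is a Euclidean norm on $E_m$ and $c'>0$ is small. Then $\psi(k'+k)-\psi(k')=\langle q,k\rangle+c'|k|^2$, and (4) says that $(z',p')$ is $E_m$-convex. $\square$

**Theorem 2.1.** *Let $X$ be Asplund and $Y$ admissible. Let $(z_0,p_0)$ be a pair with $p_0=(x_0^*,y_0^*)$ and $\|x_0^*\|<1$. Then for every $\varepsilon>0$ there is a pair $(z,p)$, $\varepsilon$-subordinate to $(z_0,p_0)$, such that $\operatorname{pr}(z,G)\ne\emptyset$.*

P r o o f. We may assume $\varepsilon<1-\|x_0^*\|$. Suppose that no such pair exists. Let $Q$ be the set of $Y^*$-components of the subgradients in all pairs $\varepsilon$-subordinate to $(z_0,p_0)$. It contains $y_0^*$, and $Q\subset S_{Y^*}$ by Lemma 2.1(b). Take $y^*\in Q$ and $\delta$ from Definition 1.2.

Let $\mathcal P$ consist of those $\varepsilon$-subordinate pairs whose $Y^*$-component lies in $Q_\delta$. Lemma 2.2 applies to every member of $\mathcal P$. If it is used with a sufficiently small tolerance, the pairs it produces are again in $\mathcal P$.

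First apply Lemma 2.2(b), with $E=\{0\}$, to a member whose $Y^*$-component is $y^*$. For all large $m$ we get $q_m\in Q_\delta$ with $\langle q_m-y^*,b-b_m\rangle=-\gamma$. Since $\langle y^*,b-b_m\rangle\to0$, the sequence $(b_m)$ does not converge uniformly on $Q_\delta$. So (A2) fails.

Next, by Lemma 2.2(a) and induction, for every $n$ the family $\mathcal P$ contains an $E$-convex pair with $\dim E=n$. By Lemma 2.2(b), restriction to some $(n+1)$-dimensional subspace of $Y$ maps $Q_\delta$ onto a set with nonempty interior. Restriction is a Lipschitz map, so $Q_\delta$ has Hausdorff dimension at least $n+1$. As $n$ is arbitrary, (A1) fails too, a contradiction. $\square$

**Definition 2.2.** *A point $c$ of a closed set $C\subset Y$ is a normal nearest point of $C$ if there are $v\notin C$ and $y^*\in N(C,c)\cap S_{Y^*}$ with*
$$\langle y^*,v-c\rangle=\|v-c\|=d_C(v).$$
*The space $Y$ has property (N) if the normal nearest points of every closed subset of $Y$ are dense in its boundary.*

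If the norm is Fréchet smooth, every point of $C$ nearest to an outside point is a normal nearest point: take for $y^*$ the derivative of the norm at $v-c$. Property (N) implies reflexivity, since by James' theorem a nonreflexive space contains a closed hyperplane in which no outside point has a nearest point.

**Corollary 2.1.** *Every admissible space has property (N).*

P r o o f. Take $X=\{0\}$ and $G=C$. By (P2), there are pairs $(z_0,p_0)$ with $z_0$ arbitrarily close to a given boundary point of $C$. Theorem 2.1 and Lemma 2.1 give a normal nearest point in $B(z_0,f(z_0)+\varepsilon)$. $\square$

When $X$ is finite-dimensional, property (N) alone controls the subsets of $X\times Y$.

**Theorem 2.2.** *Let $\dim X<\infty$ and let $Y$ have property (N). Let $g_0\in G$ and $p_0=(x_0^*,y_0^*)\in N(G,g_0)$, where $\|x_0^*\|<\alpha\le1=\|y_0^*\|$. For every $\varepsilon>0$ there are $g=(u,v')\in G\cap B(g_0,\varepsilon)$, $v\in Y$ and $(x^*,y^*)\in N(G,g)$ such that*
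$$\|x^*\|<\alpha,\qquad\|y^*\|=1,\qquad0<\langle y^*,v-v'\rangle=\|v-v'\|=f(u,v)<\varepsilon.$$

P r o o f. We may assume $g_0=0$. Since $Y$ is reflexive, there is $e\in S_Y$ with $\langle y_0^*,e\rangle=1$. Put $H=\ker y_0^*$ and $Py=y-\langle y_0^*,y\rangle e$. Let $|\cdot|$ denote a Euclidean norm on $X$, and also a norm on $H$ given by (P4). For $\rho>0$ and $h\in H$ define
$$\chi(x)=\langle x_0^*,x\rangle-|x|^2/\rho,$$
$$\varphi(h)=\sup_{(x,y)\in G\cap D(0,\rho)}\big[\chi(x)+\langle y_0^*,y\rangle-|h-Py|^2/\rho\big].$$
The function $\varphi$ is finite and locally Lipschitz.

Put $\tau=\rho^2+\sup\{\langle p_0,g\rangle:g\in G\cap D(0,\rho)\}$. Then $\tau>0$, and $\tau=o(\rho)$ because $p_0$ is a Fréchet normal. If $|h|^2<\rho\tau$, then $\varphi(h)>-\tau$. For such $h$, every $(x,y)$ at which the bracket exceeds $-\tau$ satisfies
$$|\langle p_0,(x,y)\rangle|\le\tau,\qquad|x|^2+|h-Py|^2\le2\rho\tau.$$
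These points therefore have norm $o(\rho)$, uniformly in $h$. Fix $\rho<\varepsilon$ so small that they all lie in $B(0,\rho/2)$ and satisfy $\|\chi'(x)\|\le(\alpha+\|x_0^*\|)/2$.

The set $C=\{y\in Y:\langle y_0^*,y\rangle\le\varphi(Py)\}$ is closed, and $\varphi(0)e$ is a boundary point of it. By (N), $C$ has a normal nearest point $c=h+\varphi(h)e$ with $h\in H$ and $|h|^2<\rho\tau$. Let $v_0\notin C$ and $y^*$ be associated with $c$ as in Definition 2.2. Since $\varphi$ is locally Lipschitz and $y^*\ne0$, we have $\beta:=\langle y^*,e\rangle\in(0,1]$. With $h^*=-\beta^{-1}y^*|_H$, normality gives
$$\varphi(h+k)\le\varphi(h)+\langle h^*,k\rangle+o(\|k\|),\qquad k\in H.\tag{5}$$

We claim that the supremum defining $\varphi(h)$ is attained. Let $(x_m,y_m)$ attain it up to $\varepsilon_m\to0$. Put $a_m=h-Py_m$ and $\Psi(a)=|a|^2/\rho+\langle h^*,a\rangle$. Using $(x_m,y_m)$ to estimate $\varphi(h+k)$ from below, we deduce from (5) that
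$$\Psi(a_m+k)\ge\Psi(a_m)-\varepsilon_m-o(\|k\|),$$
where the last term does not depend on $m$.

Let $a$ minimize the convex function $\Psi$ on the reflexive space $H$. Take $k=t(a-a_m)$, use convexity, and let $m\to\infty$ and then $t\to0$. This gives $\Psi(a_m)\to\Psi(a)$. Consequently
$$\Psi(a)+\Psi(a_m)-2\Psi\big((a+a_m)/2\big)\to0,$$
and $a_m\to a$ by (P4). The points $(x_m,\langle y_0^*,y_m\rangle)$ form a bounded sequence in a finite-dimensional space. Hence a subsequence of $(x_m,y_m)$ converges to a maximizer $g=(u,v')\in G\cap D(0,\rho/2)$, and $\|\chi'(u)\|<\alpha$.

Now define
$$T(x,y)=c+(y-v')+(\chi(x)-\chi(u))e.$$
For $(x,y)\in G\cap D(0,\rho)$ we have $PT(x,y)-Py=h-Pv'$, and so
$$\varphi(PT(x,y))\ge\chi(x)+\langle y_0^*,y\rangle-|h-Pv'|^2/\rho=\langle y_0^*,T(x,y)\rangle.$$
Thus the smooth map $T$ sends $G\cap D(0,\rho)$ into $C$, and $T(g)=c$. It follows that $(x^*,y^*)\in N(G,g)$, where $x^*=\beta\chi'(u)$ has norm less than $\alpha$.

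By moving $v_0$ towards $c$ along the segment joining them, we may make $d=\|v_0-c\|>0$ as small as we wish. Arrange that $d<\min(\varepsilon,\rho/4)$ and that $\chi$ is $1$-Lipschitz on $B(u,2d)$. Put $v=v'+v_0-c$. For $(x,y)\in G\cap B(g,2d)$,
$$d\le\|v_0-T(x,y)\|\le\|v-y\|+\|x-u\|.$$
The remaining points of $G$ are also at distance at least $d$ from $(u,v)$. Hence $f(u,v)=d=\|v-v'\|=\langle y^*,v-v'\rangle$. $\square$

**Remark 2.1.** For reflexive Kadec–Klee spaces, the existence of many nearest points is due to Lau [11]. Its derivation from subgradients of the distance function is due to Borwein and Fitzpatrick [1], and the attainment step above adapts their idea to an auxiliary norm. They also gave a reflexive space without the Kadec–Klee property in which nearest points are dense in the boundary of every closed set. The question whether this density holds in every reflexive space is recorded in [2]. Corollary 2.1 gives a positive answer for admissible spaces.

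**3. Application to metric regularity.** From now on, $F:X\rightrightarrows Y$ has nonempty closed graph $G$, and $f=d_G$. We study the estimate
$$d(u,F^{-1}(v))\le\alpha^{-1}d((u,v),\operatorname{Gr}F),\qquad0<\alpha\le1.\tag{6}$$
It implies the usual inequality of metric regularity, because $f(u,v)\le d(v,F(u))$. Larger rates $\alpha$ are handled by rescaling the norm of $X$.

Durea [7, Theorem 3.3] obtains an estimate of this form in spaces with $C^1$ Lipschitz bump functions. He assumes a lower bound for the coderivative, for all unit multipliers, at all points of $\operatorname{pr}_\theta((u,v),G)$, with $\theta=\theta(u,v)>0$. For open sets $U\subset X$ and $V\subset Y$ we consider instead two restricted conditions.

(H0) If $(u,v)\in(U\times V)\setminus G$, $(u,v')\in\operatorname{pr}((u,v),G)$, $y^*\in S_{Y^*}$ and $\langle y^*,v'-v\rangle=\|v'-v\|$, then $\|x^*\|\ge\alpha$ for all $x^*\in D^*F(u,v')(y^*)$.

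(H1) For every $z\in U\times V$ with $\operatorname{pr}(z,G)=\emptyset$ there is $\theta>0$ such that $\|x^*\|\ge\alpha$ whenever $g\in\operatorname{pr}_\theta(z,G)$, $y^*\in S_{Y^*}$, $d(y^*,\Sigma(Y))<\theta$ and $x^*\in D^*F(g)(y^*)$.

Condition (H0) involves only exact nearest points with the same first coordinate $u$, and only exactly aligned multipliers. It requires nothing at a point without a nearest point. Condition (H1) is void when $\Sigma(Y)=\emptyset$. Our main result is the following.

**Theorem 3.1.** *Let $X$ and $Y$ be Asplund spaces and let (H0) hold. Let $(u,v)\in U\times V$ satisfy*
$$f(u,v)<\alpha\,d(u,X\setminus U).\tag{7}$$

*(i) Suppose that $Y$ is admissible, or that $\dim X<\infty$ and $Y$ has property (N). Then (6) holds provided that $f(u,v)<d(v,Y\setminus V)$.*

*(ii) Suppose that (H1) holds. Then (6) holds without further restriction.*

P r o o f. We first observe:

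$(*)$ *If $(z,p)$ is a pair with $z\in U\times V$, $p=(x^*,y^*)$ and $\|x^*\|<\alpha$, then $\operatorname{pr}(z,G)=\emptyset$.*

Indeed, let $z=(z_1,z_2)$ have a nearest point. By Lemma 2.1, applied to a constant sequence, this point has the form $(z_1,v')$, and
$$\|y^*\|=1,\qquad\langle-y^*,v'-z_2\rangle=\|v'-z_2\|,\qquad x^*\in D^*F(z_1,v')(-y^*).$$
This contradicts (H0).

Suppose that (6) fails, and put $d=f(u,v)$. Choose $\beta\in(0,\alpha)$ with
$$d/\beta<\min\{d(u,X\setminus U),\,d(u,F^{-1}(v))\}.$$
By (P1), there is $u_1$ which minimizes $f(\cdot,v)+\beta\|\cdot-u_1\|$ and satisfies
$$f(u_1,v)+\beta\|u_1-u\|\le d.\tag{8}$$
In particular $(u_1,v)\in(U\times V)\setminus G$. Since $f$ is $1$-Lipschitz, $(u_1,v)$ minimizes
$$(x,y)\mapsto f(x,y)+\beta\|x-u_1\|+\|y-v\|.$$
By (P2), there are pairs $(z_0,p_0)$ with $z_0\in U\times V$ arbitrarily close to $(u_1,v)$, $p_0=(x_0^*,y_0^*)$ and $\|x_0^*\|<\alpha$. For these, $\|y_0^*\|=1$ by Lemma 2.1(b).

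(ii) By $(*)$, $z_0$ has no nearest point, so $\pm y_0^*\in\Sigma(Y)$. Lemma 2.1(a) gives Fréchet normals arbitrarily close to $p_0$ at points of $\operatorname{pr}_\theta(z_0,G)$, for every $\theta>0$. Dividing them by the norms of their second components, we contradict (H1).

(i) By (8),
$$\|u_1-u\|+f(u_1,v)\le d/\beta<d(u,X\setminus U),\qquad f(u_1,v)\le d<d(v,Y\setminus V).$$
So we can choose the pair $(z_0,p_0)$ and $\varepsilon\in(0,\alpha-\|x_0^*\|)$ with
$$B(z_0,f(z_0)+\varepsilon)\subset U\times V.$$
If $Y$ is admissible, the pair provided by Theorem 2.1 contradicts $(*)$.

In the other case, Lemma 2.1(a) gives a point $g_0\in G\cap(U\times V)$ and a normal $(x^*,y^*)\in N(G,g_0)$ with $\|x^*\|<\alpha\|y^*\|$. We normalize it and apply Theorem 2.2 with a small tolerance. After changing the sign of the multiplier, its conclusion contradicts (H0). $\square$

**Corollary 3.1.** *Let $(\bar x,\bar y)\in G$, $U=B(\bar x,r)$ and $V=B(\bar y,r)$. Let $X,Y$ be Asplund and let (H0) hold. If (H1) holds, then (6) is true whenever*
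$$2\|u-\bar x\|+\alpha^{-1}\|v-\bar y\|<r.\tag{9}$$
*For spaces as in Theorem 3.1(i), and without (H1), estimate (6) is true whenever (9) holds and*
$$\alpha\|u-\bar x\|+2\|v-\bar y\|<r.\tag{10}$$
*If $\alpha\le1/2$, then (10) follows from (9).*

P r o o f. Put $a=\|u-\bar x\|$ and $b=\|v-\bar y\|$. Since $f(\bar x,v)\le b$, Theorem 3.1 applies at $(\bar x,v)$. It gives $d(u,F^{-1}(v))\le a+b/\alpha$. This proves (6) if $f(u,v)\ge\alpha a+b$.

Otherwise, (9) gives $f(u,v)<\alpha(r-a)$, and (10), when assumed, gives $f(u,v)<r-b$. So Theorem 3.1 applies at $(u,v)$. $\square$

We now show that the criterion loses nothing in the constant, and determine how far the assumptions on $Y$ are necessary. Say that *the exact criterion is valid for $(X,Y)$* if, for all $F$, $\alpha\in(0,1]$ and $(\bar x,\bar y)\in\operatorname{Gr}F$, the following are equivalent:

- (6) holds on some neighborhood of $(\bar x,\bar y)$;
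- (H0) holds on some open neighborhood $U\times V$ of $(\bar x,\bar y)$.

**Theorem 3.2.** *Let $X$ be an Asplund space and $Y$ a Banach space.*

*(a) If $Y$ is admissible, the exact criterion is valid for $(X,Y)$.*

*(b) If the exact criterion is valid for $(X,Y)$, then $Y$ has property (N). The converse holds if $\dim X<\infty$.*

*(c) Condition (H0) alone implies (6) at all points of $U\times V$ satisfying (7), for all $F$, $U$, $V$ and $\alpha$, if and only if $Y$ is reflexive and Kadec–Klee.*

P r o o f. Suppose that (6) holds near $(\bar x,\bar y)$. Let $(x,y)\in G$ be close to this point, and let $x^*\in D^*F(x,y)(y^*)$ and $k\in S_Y$. For small $t>0$ there is $x_t\in F^{-1}(y-tk)$ with $\|x_t-x\|\le t/\alpha+t^2$. Hence
$$\langle x^*,x_t-x\rangle+t\langle y^*,k\rangle\le o(t),$$
which gives $\alpha\|y^*\|\le\|x^*\|$. Every nearest point to $z$ lies within $2\|z-(\bar x,\bar y)\|$ of $(\bar x,\bar y)$. Thus (H0) holds on a small neighborhood. Together with Corollary 3.1, this proves (a) and the converse in (b).

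If (N) fails, there are a closed set $C$, a boundary point $\bar y$ of $C$ and $r>0$ such that $B(\bar y,2r)$ contains no normal nearest point of $C$. Put $F(x)=C$ for all $x$. Then (H0) holds vacuously on $X\times B(\bar y,r)$. However, $F^{-1}(v)=\emptyset$ for $v\notin C$, so (6) fails in every neighborhood of $(0,\bar y)$. This completes (b).

The sufficiency in (c) is Theorem 3.1(ii) with $\Sigma(Y)=\emptyset$. For the necessity, take $C$ and $V$ from (P3), $F\equiv C$ and $U=X$. Then (H0) is vacuous and (7) holds, but $F^{-1}(v)=\emptyset$ for every $v\in V$. $\square$

**Remark 3.1.** The right-hand side of (9) cannot be increased. Let $X=Y=\mathbb R$ and $(\bar x,\bar y)=(0,0)$. Let $0\le a<r$ and $b\ge0$ satisfy $2a+b/\alpha>r$, and choose $r'\in(r,2a+b/\alpha)$. Let $G$ be the union of the line $y=\alpha x$ and the half-line
$$\{(x,-b+\alpha(x-r')):x\le r\}.$$
Then (H0) holds on $(-r,r)^2$, and (H1) is void. But
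$$\alpha^{-1}f(a,-b)\le r'-a<a+b/\alpha=d(a,F^{-1}(-b)).$$

**Remark 3.2.** Spaces with $C^1$ Lipschitz bump functions are Asplund. The hypothesis of [7, Theorem 3.3] implies both (H0) and (H1) on the corresponding open balls, with $\min(\alpha,1)$ in place of $\alpha$. So Corollary 3.1 contains that theorem, except for its neighborhood $D(\bar x,r/2)\times D(\bar y,r)$, which needs correction.

Indeed, let $F(x)=\{x/4\}$ for $|x|\le2$ and $F(x)=\emptyset$ otherwise. Take $(\bar x,\bar y)=(0,0)$, $r=1$ and $\theta=1/2$. For $(u,v)\in[-1,1]^2$, the points of $\operatorname{pr}_\theta((u,v),G)$ have first coordinate in $(-5/3,5/3)$. The hypothesis of [7] therefore holds with $\alpha=1/5$, although $F^{-1}(1)=\emptyset$.

We finish by comparing these results with other work. The passage from subgradients of the distance function to regularity follows the scheme of [7]; see also [12]. The standard Fréchet criterion in Asplund spaces [9], [13] tests the coderivative at all nearby points of the graph. Cuong and Kruger [5] restrict the points and use approximately aligned multipliers, but their test points need not be nearest points. The proximal normal formulas of [3], [4] do use exact nearest points, and they rely on reflexivity and the Kadec–Klee property of the whole space.

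Theorem 3.1(i) requires neither of these properties of $X$, and it allows the Kadec–Klee property of $Y$ to fail on a dense set of functionals. Part (ii) needs only the known Lemma 2.1, whereas part (i) rests on Theorems 2.1 and 2.2. For infinite-dimensional $X$, we have proved that admissibility is sufficient for the exact criterion and that property (N) is necessary. We do not claim that either condition characterizes it in that case.

## REFERENCES

[1] J. M. Borwein, S. Fitzpatrick. Existence of nearest points in Banach spaces. *Canad. J. Math.* **41** (1989), 702–720.

[2] J. M. Borwein, O. Giladi. Nearest points and delta convex functions in Banach spaces. *Bull. Aust. Math. Soc.* **93** (2016), 283–294.

[3] J. M. Borwein, J. R. Giles. The proximal normal formula in Banach space. *Trans. Amer. Math. Soc.* **302** (1987), 371–381.

[4] J. M. Borwein, H. M. Strójwas. Proximal analysis and boundaries of closed sets in Banach space. Part I: Theory. *Canad. J. Math.* **38** (1986), 431–452.

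[5] N. D. Cuong, A. Y. Kruger. Uniform regularity of set-valued mappings and stability of implicit multifunctions. arXiv:2001.07609.

[6] R. Deville, G. Godefroy, V. Zizler. Smoothness and Renormings in Banach Spaces. Longman, 1993.

[7] M. Durea. Applications of the Fréchet subdifferential. *Serdica Math. J.* **29** (2003), 301–314.

[8] M. Fabian. Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss. *Acta Univ. Carolin. Math. Phys.* **30** (1989), 51–56.

[9] A. D. Ioffe. Metric regularity. Theory and applications – a survey. arXiv:1505.07920.

[10] S. V. Konyagin. Approximation properties of closed sets in Banach spaces and the characterization of strongly convex spaces. *Dokl. Akad. Nauk SSSR* **251** (1980), 276–280 (in Russian).

[11] K. S. Lau. Almost Chebyshev subsets in reflexive Banach spaces. *Indiana Univ. Math. J.* **27** (1978), 791–795.

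[12] Y. S. Ledyaev, Q. J. Zhu. Implicit multifunction theorems. *Set-Valued Anal.* **7** (1999), 209–238.

[13] B. S. Mordukhovich. Variational Analysis and Generalized Differentiation I: Basic Theory. Springer, Berlin, 2006.
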